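\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dabs}{\delta_{\calS}^{\mathrm{abs}}}
\DeclareMathOperator{\Cov}{Cov}

\title{Subgroups without Positive Leak Beat Random Orthogonal Transformations: all Spherical Noise in Dimension Three and Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact invariance test can use a fixed subgroup of $M$ transformations or a Monte Carlo sample of the same size. In a generalized location model, Koning and Hemerik showed that a well-chosen subgroup reaches power one at a lower signal-to-noise ratio, and that their `oracle' subgroups are more powerful under normal noise. They conjectured that oracle subgroups are at least as powerful as sampling from the orthogonal group under every spherical noise distribution in dimension $n\geq3$.

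We prove this conjecture and extend it. For $n\geq3$, every non-zero spherical noise, every alternative and every level $1/M\leq\alpha<1$, the subgroup test is strictly more powerful than this Monte Carlo test. This holds for two-sided tests based on oracle subgroups, and for one-sided tests based on any subgroup with non-positive leak, whose order can be as large as $2n$. If the noise has a radially non-increasing density, these subgroups also beat independent sampling from any other compact group of orthonormal matrices. Finally, for all finite subgroups we lower the constant $\sqrt2$ in the consistency threshold to the best possible constant $\sqrt{1+1/\lfloor\alpha M\rfloor}$.
\end{abstract}

\noindent\textit{keywords: group-invariance test; subgroup; Monte Carlo test; spherical distribution; negative dependence}

\section{Introduction}

Permutation, sign-flipping and rotation tests compare a statistic to its values on transformed copies of the data. They control size in finite samples whenever the null distribution is invariant under the group of transformations. As the group is usually too large to enumerate, the analyst must decide how to spend a budget of $M$ transformations. The standard choice is to draw them at random (Dwass, 1957; Hemerik and Goeman, 2018). Another is to use a subgroup of order $M$ (Chung and Fraser, 1958). Both choices give a valid test, so it is natural to ask which has more power.

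\subsection{Current results}

Koning and Hemerik (2024) proposed to design the subgroup $\calS$ for power. They studied the model $X=\iota\mu+\eps$, where $\iota$ is a unit $n$-vector, and measured the quality of $\calS$ by its leak $\delta_{\calS}=\max_{S\neq I}\iota'S\iota$. They gave two comparisons with Monte Carlo tests.\footnote{We use the numbering in the November 2022 version of arXiv:2202.00967.}

The first concerns the point at which the power reaches one. The subgroup test rejects with certainty if $\mu\sqrt{1-\delta_{\calS}}>\sqrt2\|\eps\|_2$, while the corresponding condition for a Monte Carlo test involves the leak of the entire group (their Theorems 4 and 6). This does not rank the tests at weaker signals. The second comparison covers the whole power curve, but requires normal noise and an oracle subgroup, for which $\iota'S\iota=0$ whenever $S\neq I$ (their Theorem 8 and Corollary 4). In their Appendix C they conjecture that normality can be replaced by sphericity if $n\geq3$. To our knowledge, this conjecture has remained open.

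Koning (2023) extended the analysis under normality to the maxT method. Dobriban (2022) studied consistency for general groups, and Kim and Kim (2026) studied the asymptotic power of tests that sample permutations non-uniformly. The closest recent finite-sample results come from coding theory. At level $\alpha=1/M$, the power of a one-sided subgroup test is the probability of correctly decoding a signal from its orbit. Mulgund (2026) proved that a regular simplex maximizes this probability under normal noise, and Jin et al.\ (2026) extended this to radially non-increasing densities. For such noise, it follows that a subgroup whose orbit is a regular simplex is at least as powerful as a Monte Carlo test at level $1/M$. These results do not cover oracle subgroups, other levels or general spherical noise.

\subsection{Contribution}

Our main result, Theorem \ref{thm:main}, proves the conjecture. Let $n\geq3$ and let $\eps$ be spherical and not identically zero. If $\delta_{\calS}\leq0$, then the one-sided subgroup test is strictly more powerful than the Monte Carlo test based on the orthogonal group, for every $\mu>0$ and every $\alpha\in[1/M,1)$. For oracle subgroups, the same holds for the two-sided test. No density or moments are needed. The one-sided result reaches subgroups of order $2n$, whereas oracle subgroups have order at most $n$. We also show that the conditions $n\geq3$ and $\delta_{\calS}\leq0$ cannot be relaxed to $n\geq2$, or to $\delta_{\calS}\leq\delta$ for a fixed $\delta>0$.

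Two shorter results complete the comparison. Theorem \ref{thm:consistency} gives the sharp constant in the consistency threshold at every level. Theorem \ref{thm:groups} lets the Monte Carlo test sample from any compact group of orthonormal matrices, if the noise has a radially non-increasing density.

The proof of Theorem \ref{thm:main} has two parts. The first replaces the transformed statistics by independent copies, one at a time, and exploits their negative dependence. This is a familiar technique (Shao, 2000), and closely related negative dependence properties of orthogonal directions appear in Ball and Perissinaki (1998) and Lin et al.\ (2020). It suffices if the direction of $X$ has a monotone likelihood ratio. However, for noise of fixed length $\|\eps\|_2<\mu$, the likelihood ratio has a pole and is not monotone. The second part deals with this pole, and is the main new ingredient. All proofs are in the appendix.

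\section{Background: subgroup and Monte Carlo tests}

Let $\calH$ be the group of all $n\times n$ orthonormal matrices, and let $\calG$ be a compact subgroup. A random vector $X$ is $\calG$-invariant if $GX$ has the same distribution as $X$ for each $G\in\calG$. An $\calH$-invariant vector is called spherical. Given its length, it is uniform on a sphere.

For a statistic $T$ and a list $\mathcal A=(A_1,\dots,A_M)$ of matrices with $A_1=I$, consider the test
\begin{equation}\label{eq:test}
\Ind\big\{\#\{j: T(A_jX)\geq T(X)\}\leq\alpha M\big\}.
\end{equation}
If $\mathcal A$ lists a subgroup $\calS$ of $\calG$, this is a subgroup-invariance test. If $A_2,\dots,A_M$ are independent and uniform on $\calG$, and independent of $X$, we write $\mathcal A=\calG_M$ and call it a Monte Carlo test. Both tests have size at most $\alpha$ if $X$ is $\calG$-invariant (Hemerik and Goeman, 2018). Neither can reject if $\alpha<1/M$. We therefore assume throughout that
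\[
M\geq2,\qquad 1/M\leq\alpha<1,\qquad k:=\lfloor\alpha M\rfloor\in\{1,\dots,M-1\}.
\]

\section{Generalized location model}

Following Koning and Hemerik (2024), let
\[
X=\iota\mu+\eps,
\]
where $\iota$ is a known unit vector and $\mu\in\mathbb R$. We test $\mu=0$ against $\mu>0$ with $T(x)=\iota'x$, and against $\mu\neq0$ with $T(x)=|\iota'x|$. The resulting tests \eqref{eq:test} are denoted by $\phi_\alpha^{\mathcal A}$ and $\overline\phi_\alpha^{\mathcal A}$. Expectations are taken over both the noise and the Monte Carlo draws.

\subsection{The leak}

The one- and two-sided leaks of a finite subgroup $\calS$ are
\[
\delta_{\calS}=\max_{S\in\calS\setminus\{I\}}\iota'S\iota,\qquad
\dabs=\max_{S\in\calS\setminus\{I\}}|\iota'S\iota|.
\]
Write $\calS=\{S_1,\dots,S_M\}$ with $S_1=I$, and let $s_j=S_j'\iota$. Since $s_i's_j=\iota'S_iS_j'\iota$, we have
\begin{equation}\label{eq:gram}
s_i's_j\leq\delta_{\calS}\quad\text{and}\quad|s_i's_j|\leq\dabs,\qquad i\neq j.
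\end{equation}
So the orbit $s_1,\dots,s_M$ of an oracle subgroup, which has $\dabs=0$, is orthonormal. The weaker condition $\delta_{\calS}\leq0$ also allows a regular simplex with $M\leq n+1$ vertices, or an orthonormal basis together with its negatives, where $M=2n$.

\subsection{Consistency at every level}

The constant $\sqrt2$ in Theorems 4 and 5 of Koning and Hemerik (2024) is sharp at $\alpha=1/M$. For subgroups, it can be lowered as soon as $k\geq2$.

\begin{thm}\label{thm:consistency}
Let $\calS$ be a subgroup of $\calH$ of order $M$.
\begin{itemize}
\item If $\mu\sqrt{1-\delta_{\calS}}>\sqrt{1+1/k}\,\|\eps\|_2$, then $\phi_\alpha^{\calS}(X)=1$. If $|\mu|\sqrt{1-\dabs}>\sqrt{1+1/k}\,\|\eps\|_2$, then $\overline\phi_\alpha^{\calS}(X)=1$.
\item Suppose that $\iota'S\iota=\delta_{\calS}$ for all $S\in\calS\setminus\{I\}$, and that $\eps$ is uniform on the sphere of radius $r$. If $0<\mu\sqrt{1-\delta_{\calS}}<\sqrt{1+1/k}\,r$, then $\E\phi_\alpha^{\calS}(X)<1$.
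\end{itemize}
\end{thm}

The first claim is an application of the classical packing inequality of Blichfeldt (1929). The second claim applies to oracle subgroups, so the constant cannot be improved for any $k$.

\section{Generalized location model: comparing entire power curves}

\subsection{Power comparison under sphericity}

The following is our main result.

\begin{thm}\label{thm:main}
Let $n\geq3$, let $\eps$ be spherical with $\Prob(\eps\neq0)>0$, and let $\calS$ be a subgroup of $\calH$ of order $M$.
\begin{itemize}
\item If $\delta_{\calS}\leq0$ and $\mu>0$, then $\E\phi_\alpha^{\calS}(X)>\E\phi_\alpha^{\calH_M}(X)$.
\item If $\dabs=0$ and $\mu\neq0$, then $\E\overline\phi_\alpha^{\calS}(X)>\E\overline\phi_\alpha^{\calH_M}(X)$.
\end{itemize}
\end{thm}

The conjecture of Koning and Hemerik is the weak inequality for oracle subgroups and noise of fixed length. As the theorem holds at all levels, it also says that the subgroup $p$-value is stochastically smaller than the Monte Carlo $p$-value under each alternative.

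\begin{rmk}
Under normality, the statistics $s_j'X$ of an oracle subgroup are independent, which links the test to a Monte Carlo $Z$-test. This independence fails for other spherical distributions. Moreover, the normal result only controls an average over $\|\eps\|_2$. Theorem \ref{thm:main} holds conditionally on each positive value of $\|\eps\|_2$.
\end{rmk}

\subsection{Sampling from other groups}

In practice, one often samples sign-flips or permutations. For most of the commonly used spherical distributions, no choice of group lets the Monte Carlo test catch up.

\begin{thm}\label{thm:groups}
Assume the conditions of either claim of Theorem \ref{thm:main}, and let $\calG$ be any compact subgroup of $\calH$.
\begin{itemize}
\item If $\eps$ has a density that is a non-increasing function of $\|x\|_2$, then the claim remains true with $\calG_M$ in place of $\calH_M$.
\item If instead $\Prob\big(\|\eps\|_2<|\mu|\leq\sqrt{1+1/k}\,\|\eps\|_2\big)=0$, then it remains true with $\calG_M$ in place of $\calH_M$ and a weak inequality.
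\end{itemize}
In both cases, the Monte Carlo test may use any measurable statistic with $T(ax)=aT(x)$ for $a>0$, provided that $T(-x)=T(x)$ in the two-sided case.
\end{thm}

The first case covers normal noise, multivariate $t$ noise and all other scale mixtures of normals with a positive scale.

\subsection{The role of the dimension and the leak}

\begin{prp}\label{prp:sharp}
Let $M=2$ and $\alpha=1/2$.
\begin{itemize}
\item Let $n=2$, let $\eps$ be uniform on the unit circle, and let $\calS$ be an oracle subgroup. Then $\E\phi_\alpha^{\calS}(X)<\E\phi_\alpha^{\calH_M}(X)$ for all $\mu>1$ sufficiently close to $1$.
\item Let $\eps\sim\mathcal N(0,I)$, and fix $\mu>0$ and $\delta\in(0,1)$. For all large $n$, there is a subgroup of order $2$ with $\delta_{\calS}=\delta$ and $\E\phi_\alpha^{\calS}(X)<\E\phi_\alpha^{\calH_M}(X)$.
\end{itemize}
\end{prp}

A failure for $n=2$ was observed numerically by Koning and Hemerik. The second claim shows that a lower consistency threshold, which only requires $\delta_{\calS}<1$, does not imply a higher power curve.

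\section{Example: sign-flipping}

Let $\calR$ be the group of diagonal matrices with diagonal entries $\pm1$, and let $\iota=n^{-1/2}(1,\dots,1)'$.

\begin{exm}
Let $n\geq4$ be a power of two. The rows of the Sylvester--Hadamard matrix are orthogonal and closed under entrywise multiplication. They are therefore the diagonals of an oracle subgroup $\calS$ of $\calR$ of order $n$. The subgroup $\calS\cup(-\calS)$ has order $2n$ and one-sided leak $0$. Take $\calG=\calR$ in Theorem \ref{thm:groups}. Under normal or multivariate $t$ noise, the one-sided tests based on these two subgroups are strictly more powerful than the Monte Carlo sign-flipping tests with $M=n$ and $M=2n$, respectively. This agrees with the simulations of Koning and Hemerik (2024).
\end{exm}

These tests are valid under $\calR$-invariance alone, but this weaker assumption does not determine which is more powerful.

\begin{exm}
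Let $n\geq4$ be even, $M=2$ and $\alpha=1/2$. Let $\eps=(\pm K,0,\dots,0)'$ with a fair random sign, where $K>\sqrt n\mu>0$. A one-sided test rejects if the flipped entries of $X$ have a positive sum. The oracle subgroup that flips the first $n/2$ entries has power $1/2$. The Monte Carlo sign-flipping test has power $3/4-2^{-n}$.
\end{exm}

\section{Discussion}

Under spherical noise in dimension $n\geq3$, a subgroup with non-positive leak improves on sampling from the orthogonal group along the entire one-sided power curve. The advantage found by Koning and Hemerik is thus not confined to strong signals or normal noise.

We leave two questions open. The first is whether Theorem \ref{thm:groups} holds for all spherical noise when the Monte Carlo test uses $\iota'x$. Only the ratios $1<\mu/\|\eps\|_2\leq\sqrt{1+1/k}$ remain. The second is which subgroups of order $M>2n$ beat sampling. These have a positive leak, and Proposition \ref{prp:sharp} indicates that a fixed bound on $\delta_{\calS}$ is not the right criterion.

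\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:consistency}}

\begin{proof}
Let $\mu>0$ and suppose that $\phi_\alpha^{\calS}(X)=0$. Then there are $k+1$ indices $j$ with $s_j'X\geq\iota'X$. The corresponding points $x_j=\mu s_j$ satisfy $\|X-x_j\|_2\leq\|X-\mu\iota\|_2=\|\eps\|_2$. Let $\bar x$ be their mean. Summing over these indices and using \eqref{eq:gram},
\[
k(k+1)\mu^2(1-\delta_{\calS})\leq\sum_{i<j}\|x_i-x_j\|_2^2=(k+1)\sum_j\|x_j-\bar x\|_2^2\leq(k+1)\sum_j\|x_j-X\|_2^2.
\]
The right-hand side is at most $(k+1)^2\|\eps\|_2^2$, which proves the one-sided statement. For the two-sided statement, we may assume $\mu>0$ by negating $X$. Change the signs of the $s_j$ so that $s_j'X\geq0$, and apply the same argument with $\dabs$.

For the second claim, let $x_j=\mu s_j$ for $j\leq k+1$. These points are distinct and equidistant. Each lies at distance $r_0=\mu\sqrt{(1-\delta_{\calS})k/(k+1)}<r$ from their mean $\bar x$. The point $x=x_1+(r/r_0)(\bar x-x_1)$ is in the support of $X$. For $2\leq j\leq k+1$,
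\[
\|x-x_j\|_2<\|x-\bar x\|_2+\|\bar x-x_j\|_2=r=\|x-x_1\|_2,
\]
since equality would force $x_j=x_1$. Hence the test does not reject in a neighbourhood of $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We condition on $\|\eps\|_2$. If $\eps=0$, both tests reject almost surely. Otherwise we rescale $X$, and in the two-sided case negate it if necessary. We may thus assume that $\eps$ is uniform on the unit sphere and that $\mu>0$.

Put $\nu=n-1$. Let $U$ be uniform on the unit sphere. Let $W,W_1,\dots,W_M$ be independent of each other and of $U$, and distributed as $\iota'U$. Their density is $f(t)=\kappa(1-t^2)^{(n-3)/2}$ for a constant $\kappa$. Write $F$ for the distribution function, $\Fb=1-F$ and $F_0=2F-1$.

For $a\geq0$, let $\calV_a$ be the class of bounded functions $v:(0,1)\to[0,\infty)$ for which $v(c)/c^a$ is non-increasing. The class grows with $a$ and is closed under sums and minima. The product of a function in $\calV_a$ and one in $\calV_{a'}$ is in $\calV_{a+a'}$. As $n\geq3$, the density $f$ is bounded and non-increasing on $(0,1)$. Hence $cf(c)\leq F(c)-1/2\leq F(c)/2$, which gives
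\begin{equation}\label{eq:classes}
\Fb\in\calV_0,\qquad F\in\calV_{1/2},\qquad F_0\in\calV_1.
\end{equation}

\subsubsection*{Step 1: a formula for the power}

The tests depend on $X$ only through its direction. Define $\gamma(x)=0$ for $x\leq1$ and
\[
\gamma(\cosh y)=\frac{\cosh(\nu y)}{\sinh y},\qquad y>0.
\]

\begin{lem}\label{lem:density}
The direction $X/\|X\|_2$ has a density $u\mapsto g_\mu(\iota'u)$ with respect to the law of $U$. Let $\bar g_\mu(t)=(g_\mu(t)+g_\mu(-t))/2$.
\begin{itemize}
\item If $\mu\leq1$, then $g_\mu$ is Lipschitz and non-decreasing on $[-1,1]$, and both $g_\mu$ and $\bar g_\mu$ have a positive derivative on $(0,1)$.
\item If $\mu>1$, then $g_\mu(t)=2(\mu t_0)^{n-2}\gamma(t/t_0)$, where $t_0=\sqrt{1-\mu^{-2}}$. This formula also holds for $n=2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $t=\iota'u$ and $\Delta=1-\mu^2+\mu^2t^2$. The point $\rho u$ lies on the unit sphere around $\mu\iota$ if and only if $\rho=\rho_\pm:=\mu t\pm\sqrt\Delta$. At such a point, the unit normal $\rho u-\mu\iota$ has inner product $\pm\sqrt\Delta$ with $u$. Radial projection therefore multiplies surface area by $\sqrt\Delta/\rho^\nu$. So $g_\mu(t)$ is the sum of $\rho^\nu/\sqrt\Delta$ over the positive roots.

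If $\mu<1$, then $\sqrt\Delta>\mu|t|$ and only $\rho_+$ is positive. We find $(\log g_\mu)'=\mu(\nu\sqrt\Delta-\mu t)/\Delta>0$. Moreover,
\[
\bar g_\mu(t)=\sum_{0\leq2j\leq\nu}\binom{\nu}{2j}(\mu t)^{2j}\Delta^{(\nu-1-2j)/2}.
\]
On $(0,1)$, the terms with $2j<\nu$ are non-decreasing, and the term with $j=0$ has a positive derivative because $\nu\geq2$. A term with $2j=\nu$ is non-decreasing because $t/\sqrt\Delta$ is. If $\mu=1$, then $g_\mu(t)=2\max(2t,0)^{n-2}$, which has the stated properties.

If $\mu>1$, there are no positive roots for $t<t_0$. For $t=t_0\cosh y$ with $y>0$, we have $\sqrt\Delta=\mu t_0\sinh y$ and $\rho_\pm=\mu t_0e^{\pm y}$.
\end{proof}

For a random vector $\mathbf Y$ with ordered entries $Y_{[1]}\geq Y_{[2]}\geq\cdots$, let $\Psi_g(\mathbf Y)=\E\sum_{j\leq k}g(Y_{[j]})$. Put $V_j=s_j'U$, $\mathbf V=(V_1,\dots,V_M)$ and $\mathbf W=(W_1,\dots,W_M)$. Taking absolute values entrywise, define
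\[
\Gamma(g)=\Psi_g(\mathbf V)-\Psi_g(\mathbf W),\qquad
\overline\Gamma(g)=\Psi_g(|\mathbf V|)-\Psi_g(|\mathbf W|).
\]
Whenever we use $\Gamma$, we assume $s_i's_j\leq0$ for $i\neq j$. Whenever we use $\overline\Gamma$, we assume that the $s_j$ are orthonormal. By \eqref{eq:gram}, these conditions hold in the two claims of the theorem. Both functionals are linear, and they are continuous on $L^1[-1,1]$ because $f$ is bounded.

\begin{lem}\label{lem:power}
The power of the subgroup test minus that of the Monte Carlo test equals $\Gamma(g_\mu)/M$ in the one-sided case, and $\overline\Gamma(\bar g_\mu)/M$ in the two-sided case.
\end{lem}

\begin{proof}
Ties have probability zero, so $\E\phi_\alpha^{\calS}(X)=\E[g_\mu(V_1)\Ind\{V_1\geq V_{[k]}\}]$. Replacing $U$ by $S_jU$ preserves its law and permutes the entries of $\mathbf V$, with $V_j$ moving to the first place. Averaging over $j$ shows that the power is $\Psi_{g_\mu}(\mathbf V)/M$. For independent uniform $H_2,\dots,H_M$ in $\calH$, the vector $(\iota'U,\iota'H_2U,\dots,\iota'H_MU)$ has the law of $\mathbf W$. Hence the Monte Carlo test has power $\Psi_{g_\mu}(\mathbf W)/M$.

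The two-sided tests are unchanged if $U$ is negated. We may therefore replace $g_\mu(V_1)$ by $\bar g_\mu(|V_1|)$ and argue in the same way.
\end{proof}

\subsubsection*{Step 2: replacing one statistic at a time}

\begin{lem}\label{lem:replace}
Let $g$ be Lipschitz and let $\mathbf Y$ take values in $[-1,1]^M$. Let $Z$ be the $k$th largest of the entries other than $Y_m$. If $Y_m$ is replaced by a copy that is independent of $\mathbf Y$, then the old value of $\Psi_g$ minus the new value is
\[
\int_{-1}^1g'(c)D(c)\,dc,\qquad\text{where } D(c)=-\Cov\big(\Ind\{Y_m>c\},\Ind\{Z>c\}\big).
\]
\end{lem}

\begin{proof}
The $k$ largest entries are $\max(Y_m,Z)$ and the $k-1$ largest of the other entries. If $Y_m^*$ is the copy, the difference is thus $\E g(\max(Y_m,Z))-\E g(\max(Y_m^*,Z))$. The claim follows from $\Prob(\max(Y_m,Z)>c)-\Prob(\max(Y_m^*,Z)>c)=D(c)$.
\end{proof}

Apply the lemma to the $m$th entry of $(V_1,\dots,V_m,W_{m+1},\dots,W_M)$, and call the resulting function $D_m$. Do the same for the absolute values, and call the function $\overline D_m$. As $(V_1,W_2,\dots,W_M)$ has the law of $\mathbf W$, we obtain for Lipschitz $g$ that
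\begin{equation}\label{eq:telescope}
\Gamma(g)=\sum_{m=2}^M\int_{-1}^1g'D_m\,dc,\qquad
\overline\Gamma(g)=\sum_{m=2}^M\int_0^1g'\overline D_m\,dc.
\end{equation}

We now reduce these covariances to one dimension. Let $R=\sqrt{1-W^2}$. For a continuous non-increasing function $b$ on $(-1,1)$ and $c\in(0,1)$, define
\[
C_b(c)=-\Cov\big(\Ind\{W>c\},\Ind\{b(W)R>c\}\big),\qquad
q_b^\pm(c)=\Prob\big(\pm W>0,\ b(W)R\leq c\big).
\]
Fix $m$, and write $U=V_ms_m+\sqrt{1-V_m^2}\,\xi$. Here $\xi$ is a unit vector orthogonal to $s_m$ and is independent of $V_m$. The $j$th largest of $V_1,\dots,V_{m-1}$ equals $b_j(V_m)\sqrt{1-V_m^2}$, where $b_j(t)$ is the $j$th largest of the numbers
\[
s_l'\xi+s_l's_m\frac{t}{\sqrt{1-t^2}},\qquad l<m.
\]
For each $\xi$, the function $b_j$ is continuous, and it is non-increasing because $s_l's_m\leq0$.

The event $Z>c$ occurs if and only if at least $k$ of the other entries exceed $c$. Condition on $\xi$ and on the number $i$ of the variables $W_{m+1},\dots,W_M$ that exceed $c$. These are independent of each other and of $V_m$. Hence, for $c\in(0,1)$,
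\begin{equation}\label{eq:D}
D_m(c)=\sum_iw_i(c)\,\E_\xi C_{b_{k-i}}(c),\qquad w_i=\binom{M-m}{i}\Fb^{\,i}F^{M-m-i}.
\end{equation}
The sum is over $0\leq i\leq M-m$ with $1\leq k-i\leq m-1$. For other $i$, the indicator of $Z>c$ is constant and contributes nothing.

In the two-sided case $s_l's_m=0$. Let $\beta_j$ be the $j$th largest of the numbers $|s_l'\xi|$, $l<m$, viewed as a constant function. The same argument and the symmetry of $W$ give
\begin{equation}\label{eq:Dbar}
\overline D_m(c)=2\sum_i\bar w_i(c)\,\E_\xi C_{\beta_{k-i}}(c),\qquad \bar w_i=\binom{M-m}{i}(2\Fb)^iF_0^{M-m-i}.
\end{equation}
Since $m\geq2$, \eqref{eq:classes} shows that
\begin{equation}\label{eq:weights}
w_i\in\calV_{(M-2)/2},\qquad\bar w_i\in\calV_{M-2}.
\end{equation}

\begin{lem}\label{lem:C}
For every continuous non-increasing $b$, there is a function $v_b\in\calV_1$ such that
\[
C_b=v_b\,q_b^++\Fb\,(q_b^+-q_b^-).
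\]
Moreover, $q_b^+\geq q_b^-$, so that $C_b\geq0$.
\end{lem}

\begin{proof}
The positive part of $b(t)\sqrt{1-t^2}$ is non-increasing on $(0,1)$ and tends to $0$ as $t\to1$. So the event that defines $q_b^+(c)$ is an upper tail event of $W$, and $0<q_b^+\leq1/2$. It follows that $\Prob(W>c,\,b(W)R>c)=\max(\Fb(c)-q_b^+(c),0)$. Therefore
\begin{align*}
C_b&=\Fb\,(1-q_b^+-q_b^-)-\max(\Fb-q_b^+,0)\\
&=\Fb\,(q_b^+-q_b^-)+\min\big\{F_0\,q_b^+,\ \Fb\,(1-2q_b^+)\big\}.
\end{align*}
Take $v_b=\min\{F_0,\ \Fb\,(1/q_b^+-2)\}$. The second function in this minimum is non-negative and non-increasing, as $q_b^+$ is non-decreasing. Since $F_0\in\calV_1$, we get $v_b\in\calV_1$. Finally, $q_b^+\geq q_b^-$ because $b(t)\leq b(-t)$ for $t>0$.
\end{proof}

\begin{lem}\label{lem:monotone}
Let $g$ be Lipschitz, with $g'>0$ on $(t_1,1)$ for some $t_1<1$. If $g$ is non-decreasing on $[-1,1]$, then $\Gamma(g)>0$. If $g$ is non-decreasing on $[0,1]$, then $\overline\Gamma(g)>0$.
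\end{lem}

\begin{proof}
By \eqref{eq:D}, \eqref{eq:Dbar} and Lemma \ref{lem:C}, both $D_m$ and $\overline D_m$ are non-negative on $(0,1)$, for every $k$. Negating $U$ and $\mathbf W$ shows that $D_m(-c)$ equals $D_m(c)$ with $k$ replaced by $M-k$. So $D_m\geq0$ on $(-1,0)$ as well.

Let $1/\sqrt2<c<1$. As $\|s_1+s_2\|_2\leq\sqrt2$, the variables $V_1$ and $V_2$ cannot both exceed $c$. Hence $D_2(c)=w_{k-1}(c)\Fb(c)^2>0$. In the two-sided case $V_1^2+V_2^2\leq1$, which gives $\overline D_2(c)=4\bar w_{k-1}(c)\Fb(c)^2>0$. Now apply \eqref{eq:telescope}.
\end{proof}

Lemmas \ref{lem:density}, \ref{lem:power} and \ref{lem:monotone} prove the theorem for $\mu\leq1$.

\subsubsection*{Step 3: the pole}

For $\mu>1$, we split the likelihood ratio into an increasing part and a part that carries the pole.

\begin{lem}\label{lem:split}
We can write $\gamma=\gamma_0+\gamma_1$, where both terms vanish on $(-\infty,1]$ and have the following properties. The function $\gamma_1$ is locally Lipschitz, with $\gamma_1'>0$ on $(1,\infty)$. The function $\gamma_0$ satisfies
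\[
\gamma_0'(x)=-x^{1-\nu^2}(x^2-1)^{-3/2}\ \text{ for }x>1,\qquad
\gamma_0(x)=(x^2-1)^{-1/2}+o(1)\ \text{ as }x\downarrow1.
\]
\end{lem}

\begin{proof}
Let $x=\cosh y$, and define
\[
A(y)=\cosh(\nu y)\cosh y-\nu\sinh(\nu y)\sinh y,\qquad J(y)=(\cosh y)^{\nu^2-1}A(y).
\]
Then $\gamma'(x)=-A(y)/\sinh^3y=-J(y)\,x^{1-\nu^2}(x^2-1)^{-3/2}$. From $A'(y)=(1-\nu^2)\cosh(\nu y)\sinh y$, we find
\[
J'(y)=-\nu(\nu^2-1)(\cosh y)^{\nu^2-2}\sinh^2y\,\sinh(\nu y).
\]
As $J(0)=1$, the difference $1-J(y)$ is positive for $y>0$ and is $O(y^4)$ near $0$. So
\[
\omega(x)=(1-J(y))\,x^{1-\nu^2}(x^2-1)^{-3/2}
\]
is positive and continuous on $(1,\infty)$, and tends to $0$ as $x\downarrow1$. For $x>1$, take $\gamma_1(x)=\int_1^x\omega$ and $\gamma_0=\gamma-\gamma_1$. The last property follows from $\gamma(\cosh y)=1/\sinh y+O(y)$.
\end{proof}

To use \eqref{eq:telescope}, we smooth $\gamma_0$. Let $\eta$ be a smooth probability density with compact support in $(0,1)$, and let
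\begin{equation}\label{eq:psi}
\psi(t)=\int\gamma_0(t/\tau)\eta(\tau)\,d\tau.
\end{equation}
This function vanishes on a neighbourhood of $(-\infty,0]$. It is smooth, as the substitution $x=t/\tau$ and the local integrability of $\gamma_0$ show. It need not be monotone. The next two lemmas show that $\psi'$ nevertheless has a non-negative integral against the functions we need.

\begin{lem}\label{lem:abel}
Let $h_u(c)=c^{\nu^2}(u^2-c^2)^{-1/2}$. Then $\int_0^ah_u\psi'\,dc\geq0$ for all $0<a\leq u$.
\end{lem}

\begin{proof}
For $0<x<u$, let $Q_u(x)=h_u(x)\gamma_0(x)-\int_0^xh_u'\gamma_0\,dc$. This is zero if $x\leq1$. For $1<x<u$, we have the Abel-type identity
\[
Q_u(x)=\frac{\sqrt{u^2-x^2}}{(u^2-1)\sqrt{x^2-1}}.
\]
Indeed, by Lemma \ref{lem:split} both sides have derivative $-x(x^2-1)^{-3/2}(u^2-x^2)^{-1/2}$, and both equal $(u^2-1)^{-1/2}(x^2-1)^{-1/2}+o(1)$ as $x\downarrow1$. In particular, $Q_u\geq0$.

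Let $a<u$. Integration by parts, Fubini's theorem and $h_u(\tau x)=\tau^{\nu^2-1}h_{u/\tau}(x)$ give
\[
\int_0^ah_u\psi'\,dc=h_u(a)\psi(a)-\int_0^ah_u'\psi\,dc=\int\tau^{\nu^2-1}Q_{u/\tau}(a/\tau)\,\eta(\tau)\,d\tau\geq0.
\]
The case $a=u$ follows by dominated convergence.
\end{proof}

\begin{lem}\label{lem:key}
Let $p=\nu(\nu-1)$ and $v\in\calV_p$, and let $b$ be continuous and non-increasing. Then
\[
\int_0^1v\,q_b^+\,\psi'\,dc\geq0,\qquad\int_0^1v\,(q_b^+-q_b^-)\,\psi'\,dc\geq0,\qquad\int_0^1v\,\psi'\,dc\geq0.
\]
\end{lem}

\begin{proof}
Let $K(y)=\int_0^1v(c)\psi'(c)\Ind\{c<y\}\,dc$, which is bounded and continuous. For $t\in[0,1)$ and $\beta\in\mathbb R$, let
\[
L_t(\beta)=\E\big[K(\beta R)\Ind\{W>t\}\big].
\]
We first show that $L_t$ is non-decreasing. It vanishes for $\beta\leq0$, so let $\beta>0$ and put $z=\sqrt{1-t^2}$. On the event $W>0$, the variable $R$ has density $\kappa x^{\nu-1}(1-x^2)^{-1/2}$. Substituting $x=c/u$ gives, for $c>0$,
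\[
\Prob(W>t,\ \beta R>c)=\kappa\int_0^\beta\frac{c^\nu\,\Ind\{c<uz\}}{u^\nu\sqrt{u^2-c^2}}\,du.
\]
As $v\psi'$ is bounded, Fubini's theorem applies. Using $\nu+p=\nu^2$, we get
\[
L_t(\beta)=\kappa\int_0^\beta u^{-\nu}\left(\int_0^{\min(1,uz)}\frac{v(c)}{c^p}\,h_u(c)\psi'(c)\,dc\right)du.
\]
The non-increasing function $v(c)/c^p$ is the integral of the indicators of its upper level sets, which are intervals with left endpoint $0$. By Lemma \ref{lem:abel}, the inner integral is non-negative. So $L_t$ is non-decreasing.

Next, let $b_N(t)=b(\lfloor Nt\rfloor/N)$ for $t\in(0,1)$. Telescoping gives
\[
\E\big[K(b_N(W)R)\Ind\{W>0\}\big]=L_0(b(0))+\sum_{j=1}^{N-1}\Big\{L_{j/N}\big(b(\tfrac jN)\big)-L_{j/N}\big(b(\tfrac{j-1}N)\big)\Big\}.
\]
Each term of the sum is non-positive. For the non-decreasing function $t\mapsto b(-t)$, the corresponding terms are non-negative. Let $N\to\infty$ and write $Y=b(W)R$. By bounded convergence and the symmetry of $W$,
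\begin{equation}\label{eq:sandwich}
\E\big[K(Y)\Ind\{W>0\}\big]\leq L_0(b(0))\leq\E\big[K(Y)\Ind\{W<0\}\big].
\end{equation}
In addition, $L_0(b(0))\leq\lim_{\beta\to\infty}L_0(\beta)=K(1)/2$. The first two claims now follow from \eqref{eq:sandwich} and
\[
\int_0^1v\,q_b^\pm\,\psi'\,dc=K(1)/2-\E\big[K(Y)\Ind\{\pm W>0\}\big].
\]
The third claim is the first with $b=0$, for which $q_b^+=1/2$.
\end{proof}

\subsubsection*{Step 4: conclusion}

To apply Lemma \ref{lem:key}, we need a bound on $M$. The following is due to Rankin (1955), and we include a short proof.

\begin{lem}\label{lem:rankin}
If $M$ unit vectors in $\mathbb R^n$ have pairwise non-positive inner products, then $M\leq2n$. If $M=2n$, they are an orthonormal basis together with its negatives.
\end{lem}

\begin{proof}
Write the Gram matrix as $I-N$. The symmetric matrix $N$ has non-negative entries, and its eigenvalues are at most $1$. By the Perron--Frobenius theorem they lie in $[-1,1]$. Hence $M=\operatorname{tr}(I-N)\leq2\operatorname{rank}(I-N)\leq2n$. Equality forces $N^2=I$. Then $N$ is a non-negative orthonormal matrix, and so a permutation matrix. It is symmetric with zero diagonal, which gives the claim.
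\end{proof}

\begin{lem}\label{lem:pole}
Every $\psi$ of the form \eqref{eq:psi} satisfies $\overline\Gamma(\psi)\geq0$ and $\Gamma(\psi)\geq0$.
\end{lem}

\begin{proof}
Recall that $p=(n-1)(n-2)$. By Lemmas \ref{lem:C} and \ref{lem:key}, we have $\int_0^1w\,C_b\,\psi'\,dc\geq0$ for every $w\in\calV_{p-1}$. Combine this with \eqref{eq:telescope}--\eqref{eq:weights} and the fact that $\psi'$ vanishes on $[-1,0]$. We find that
\[
\overline\Gamma(\psi)\geq0\ \text{ if }M-1\leq p,\qquad\Gamma(\psi)\geq0\ \text{ if }M/2\leq p.
\]
In the two-sided case $M-1\leq n-1\leq p$, since $n\geq3$. In the one-sided case, Lemma \ref{lem:rankin} gives $M/2\leq n\leq p$ if $n\geq4$. If $n=3$, then $p=2$, which covers $M\leq4$.

It remains to treat the one-sided case with $n=3$ and $M\in\{5,6\}$. A subgroup of order $5$ contains a rotation $S$ over the angle $2\pi/5$. Then $\iota'S\iota\geq\cos(2\pi/5)>0$, so this case does not occur.

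If $M=6$, then by Lemma \ref{lem:rankin} we may take $\mathbf V=(U_1,-U_1,U_2,-U_2,U_3,-U_3)$. Let $\mathbf W^*=(W_1,-W_1,W_2,-W_2,W_3,-W_3)$. As $\psi$ vanishes at negative arguments, $\Psi_\psi(\mathbf V)-\Psi_\psi(\mathbf W^*)$ is zero if $k\geq3$. If $k\leq2$, it equals $\overline\Gamma(\psi)$ for three orthonormal vectors, which we have shown to be non-negative.

Now replace $-W_1$, $-W_2$ and $-W_3$ in turn by independent copies. At each step, the function in Lemma \ref{lem:replace} is
\[
D(c)=\Fb(c)^2\,\Prob(N_c=k-1),\qquad c\in(0,1),
\]
where $N_c$ counts the entries above $c$ in the other two pairs. These pairs are independent. The count in a pair has probabilities $(F_0,2\Fb,0)$ before its replacement and $(F^2,2F\Fb,\Fb^2)$ after it. All of these lie in $\calV_1$, so $D\in\calV_2=\calV_p$. The third claim of Lemma \ref{lem:key} gives $\int_0^1D\psi'\,dc\geq0$. Hence $\Psi_\psi(\mathbf V)\geq\Psi_\psi(\mathbf W^*)\geq\Psi_\psi(\mathbf W)$.
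\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the case $\mu>1$ is left. Let the support of $\eta$ shrink to $t_0$. By continuity of dilations on locally integrable functions, $\psi\to\gamma_0(\cdot/t_0)$ in $L^1[-1,1]$. Lemma \ref{lem:pole} then shows that $\Gamma$ and $\overline\Gamma$ are non-negative at $\gamma_0(\cdot/t_0)$. By Lemmas \ref{lem:monotone} and \ref{lem:split}, they are strictly positive at $\gamma_1(\cdot/t_0)$.

By Lemma \ref{lem:density}, $g_\mu$ is a positive multiple of the sum of these two functions, and $\bar g_\mu=g_\mu/2$ on $[0,1]$. Thus $\Gamma(g_\mu)>0$ and $\overline\Gamma(\bar g_\mu)>0$, and Lemma \ref{lem:power} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:groups}}

We combine Theorem \ref{thm:main} with two known ideas. A Monte Carlo test is a mixture of exact tests over a random level (J\"ockel, 1986), and the $t$-test is optimal against shifts of radially non-increasing densities (Kariya and Eaton, 1977).

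\begin{proof}
We may assume $\mu>0$. Suppose first that $X/\|X\|_2$ has a density $g(\iota'u)$ with respect to the law of $U$, where $g$ is non-decreasing and its even part $\bar g$ is non-decreasing on $[0,1]$.

Let $\pi(u)=\Prob(T(Gu)\geq T(u))$, with $G$ uniform on $\calG$. Let $B$ be the $k$th smallest of $M-1$ independent uniform variables on $(0,1)$. Given $X/\|X\|_2=u$, the Monte Carlo test rejects with probability
\[
\Prob\big(\mathrm{Bin}(M-1,\pi(u))\leq k-1\big)=\Prob(B\geq\pi(u)).
\]
Its power is therefore $\E[g(\iota'U)\Ind\{\pi(U)\leq B\}]$, with $B$ independent of $U$.

As $U$ is $\calG$-invariant, $\pi(U)$ is a valid $p$-value, so the set $\{\pi\leq a\}$ has uniform measure at most $a$. Among such sets, the integral of $g(\iota'u)$ is largest for the cap $\{\Fb(\iota'u)\leq a\}$. This cap is the set obtained for $\calG=\calH$ and $T(x)=\iota'x$. So the power is at most $\E\phi_\alpha^{\calH_M}(X)$. If $T$ is even, then the set is symmetric, and we may replace $g(\iota'u)$ by $\bar g(|\iota'u|)$. The integral is now largest for the double cap $\{2\Fb(|\iota'u|)\leq a\}$, so the power is at most $\E\overline\phi_\alpha^{\calH_M}(X)$. In both cases, Theorem \ref{thm:main} gives the strict inequality.

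For the first claim, let $\eps$ have density $\varphi(\|x\|_2^2)$ with $\varphi$ non-increasing. In polar coordinates,
\[
g(t)\propto\int_0^\infty\rho^\nu\varphi(\rho^2-2\rho\mu t+\mu^2)\,d\rho,
\]
which is non-decreasing. Completing the square gives
\[
\bar g(t)\propto\int_0^\infty\big(|x+\mu t|^\nu+|x-\mu t|^\nu\big)\,\varphi\big(x^2+\mu^2(1-t^2)\big)\,dx,
\]
and both factors in the integrand are non-decreasing in $t\in[0,1]$. So the argument above applies.

For the second claim, condition on $\|\eps\|_2$. If $\mu\leq\|\eps\|_2$, the argument applies by Lemma \ref{lem:density}. If $\mu>\sqrt{1+1/k}\,\|\eps\|_2$, the subgroup test has power one by Theorem \ref{thm:consistency}.
\end{proof}

\subsection{Proof of Proposition \ref{prp:sharp}}

\begin{proof}
For the first claim, let $1<\mu<\sqrt2$. The subgroup test fails to reject if $(s_2-s_1)'\eps\geq\mu$, which has probability $e_1(\mu)=\arccos(\mu/\sqrt2)/\pi$. Let $\theta$ be the angle between $X$ and $\iota$. The Monte Carlo test fails to reject with probability $e_2(\mu)=\E\theta/\pi$. By Lemma \ref{lem:density}, $\theta$ has density $(2/\pi)\cos\theta\,(\mu^{-2}-\sin^2\theta)^{-1/2}$ on $(0,\arcsin(1/\mu))$. Substituting $\sin x=\mu\sin\theta$ gives
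\[
e_2(\mu)=\frac2{\pi^2}\int_0^{\pi/2}\arcsin\Big(\frac{\sin x}{\mu}\Big)dx,\qquad
e_2'(\mu)=-\frac2{\pi^2\mu}\int_0^{\pi/2}\frac{\sin x\,dx}{\sqrt{\mu^2-\sin^2x}}.
\]
As $\mu\downarrow1$, both $e_1$ and $e_2$ tend to $1/4$. The derivative of $e_1$ stays bounded, while that of $e_2$ tends to $-\infty$. Hence $e_2<e_1$ just above $1$.

For the second claim, take a unit vector $s$ with $\iota's=\delta$. Let $\calS$ consist of $I$ and the reflection that exchanges $\iota$ and $s$. With $\Phi$ the standard normal distribution function, the subgroup test has power $\Phi(\mu\sqrt{(1-\delta)/2})$. The Monte Carlo test has power $\E\Phi(\mu\sqrt{(1-W)/2})$. Since $\E W^2=1/n$, this converges to the larger value $\Phi(\mu/\sqrt2)$.
\end{proof}

\end{document}
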